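# The Trade-off Between Adaptivity and Convergence Rate for Curve Projection Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert curve projection (HCP) distance sorts two samples along a space-filling curve and matches points of equal rank. For two independent $n$-point samples of one distribution on $[0,1]^d$, $d\ge2$, the known rate with a fixed curve and the $L_p$ cost is $n^{-1/(2\max\{p,d\})}$. The Wasserstein rate is $n^{-1/d}$ when $d>2p$. We study how much of this gap can be closed by choosing the curve from the data. The sorting orders may depend arbitrarily on the pooled, unlabeled sample, and on $m$ bits of information about which point came from which sample, where $1\le m\le n$. For $d\ne2p$, we prove that the best worst-case expected cost has order
$$(nm)^{-1/(2d)}+n^{-1/(2p)}.$$
The same holds for $d=2p$ if $m\le n/\log^4n$. For $d=2$ and $p=1$, the order is $(nm)^{-1/4}+\sqrt{\log n/n}$ over the whole range of $m$. The lower bound $(nm)^{-1/(2d)}$ holds for every non-singular distribution, even when the two samples are sorted along different curves. The upper bounds are obtained by cutting the Hilbert curve into arcs and rearranging them with a stack.

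## 1 Introduction

Many learning methods need a transport plan between two large samples. An optimal plan is expensive to compute, whereas a plan obtained by sorting takes nearly linear time. Li, Meng, Xu and Yu [1] sort along the Hilbert curve and call the resulting cost the HCP distance. With the curve held fixed, they bound its sampling error by $O(n^{-1/(2\max\{p,d\})})$. In high dimension this is the square root of the Wasserstein rate.

Their paper mentions several modifications: other space-filling curves, adaptive curves, and learned projections. All of them choose an order and match equal ranks. If the choice is unrestricted, every matching can be produced in this way, including the optimal one. The room for improvement is therefore governed by how strongly the order depends on the data.

In this study, we measure that dependence in bits. The order may use the pooled sample freely, and only information about its division into two samples is counted. For two samples of the same non-singular distribution on the cube and $d>2p$, the best rate with $m\le n$ bits is exactly $(nm)^{-1/(2d)}$. This is the rate of [1] at $m=1$ and the Wasserstein rate at $m=n$. In particular, no other fixed curve improves the exponent of [1], and the best of polynomially many curves gains at most a factor of order $(\log n)^{1/(2d)}$.

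The lower bound follows from a combinatorial inequality: for any two orders on a randomly halved set, the rank matching is unlikely to contain many edges of a given sparse graph. The upper bound follows from a linear-time rearrangement of the Hilbert order. We also apply both bounds to learned projections between two different distributions, assuming bounded densities and a Lipschitz optimal map.

## 2 Related Work and Preliminaries

### 2.1 Wasserstein distance and HCP distance

Throughout, $d\ge2$, $1\le p<\infty$, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm. Using the $\ell_p$ norm, as in [1], changes only constants. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $d$ and $p$. A measure is *non-singular* if its absolutely continuous part is nonzero.

Except in Section 4.2, $\mu_n$ and $\nu_n$ are the empirical measures of two independent i.i.d. $n$-samples from the same law $\mu$. For $\mu$ on $[0,1]^d$, dyadic partitioning bounds $\mathbb E W_p^p(\mu_n,\nu_n)$ by a constant times $n^{-p/d}$, $n^{-1/2}\log n$ or $n^{-1/2}$, according as $d>2p$, $d=2p$ or $d<2p$ [3], [4], [5]. For every $\mu$ on the unit square,
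$$\mathbb E W_1(\mu_n,\nu_n)\le C\sqrt{\log n/n}\tag{1}$$
with an absolute constant [7], [8]. The uniform measure satisfies the reverse inequality with a smaller constant [6].

The Hilbert curve $H:[0,1]\to[0,1]^d$ is $1/d$-Hölder and maps each interval $[i2^{-jd},(i+1)2^{-jd}]$ onto a dyadic cube of side $2^{-j}$. Put $h(x)=\min H^{-1}(x)$. The *cells of level $j$* are the sets $\{x:h(x)\in[i2^{-jd},(i+1)2^{-jd})\}$, with the last interval taken closed. They form nested partitions, and each lies in its own cube of side $2^{-j}$.

The distance $\mathrm{HCP}_p(\mu_n,\nu_n)$ rescales the curve to the bounding box of each sample, sorts each sample along its own curve, and takes the $L_p$ cost of matching equal ranks. The convergence theorem of [1] concerns a modified distance $\overline{\mathrm{HCP}}_p$, which uses the bounding box of the support of $\mu$. Matching by Hilbert rank appeared earlier in [2].

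### 2.2 Other sorting-based transport plans

Mahey et al. [9] minimize the cost of the rank matching over linear projections. Chapel, Tavenard and Vaiter [10] use neural networks instead, motivated by the observation that the quality of the plan depends on how many permutations can be reached. Our results give that observation a quantitative form. Transferability and mini-batch error of learned projections are studied in [11], and optimal transport potentials are used as projections in [12]. Zhang, Wang and Zhang [13] prove upper rates for recursive rank matching and document the loss of accuracy of such plans when the distributions are close. We know of no earlier work that determines the convergence rate as a function of the number of available orders.

### 2.3 Sources of the techniques

The lower bound uses Erdős's antichain argument for the Littlewood–Offord problem [14]. It controls a data-dependent choice by mutual information, as Russo and Zou do [15]. The upper bound uses adaptive bisection in the manner of Birman and Solomyak [16], and the sign balancing of Riemann's rearrangement theorem. Our stack is related to the Dyck matching of Caracciolo et al. [17]. They pair individual points on a line, whereas we reorder long arcs containing points of both samples.

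## 3 Proposed Method

### 3.1 Sorting rules and their adaptivity

List the two samples together in random order. Equivalently, draw $Z=(Z_1,\dots,Z_{2n})$ i.i.d. from $\mu$ and, independently, a uniform $n$-element subset $R$ of $[2n]=\{1,\dots,2n\}$. Indices in $R$ are *red* and give the first sample. The others are *blue*.

**Definition 1 (Sorting rule).** A sorting rule outputs a pair $\sigma=(\prec_1,\prec_2)$ of linear orders on $[2n]$. It may use $Z$, $R$, $\mu$ and additional randomness. Its matching $M$ joins the $i$-th red index under $\prec_1$ to the $i$-th blue index under $\prec_2$. Its cost is
$$S_p=\Bigl(\frac1n\sum_{(a,b)\in M}\|Z_a-Z_b\|^p\Bigr)^{1/p}\ge W_p(\mu_n,\nu_n).$$
It is an *$m$-bit rule* if the conditional mutual information $\mathsf I(\sigma;R\mid Z)$ is at most $m$ bits.

**Example 1.** A fixed curve uses no bits. Neither does a principal direction, a kd-tree or a shortest tour of the pooled sample.

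**Example 2.** Choosing the best of $2^m$ candidates is an $m$-bit rule, even if the candidates are built from the pooled sample. Every rule is a $2n$-bit rule.

Let
$$\mathcal E_p(n,m)=\sup_{\mu\text{ on }[0,1]^d}\ \inf_{m\text{-bit rules}}\mathbb E S_p .$$

**Theorem 1.** *Let $1\le m\le n$.*

*(a) If $d\ne2p$, or if $d=2p$ and $m\le n/\log^4n$, then*
$$\mathcal E_p(n,m)\asymp(nm)^{-1/(2d)}+n^{-1/(2p)}.$$

*(b) If $d=2$, then $\mathcal E_1(n,m)\asymp(nm)^{-1/4}+\sqrt{\log n/n}$.*

*The upper bounds are attained by rules that do not know $\mu$ and have $\prec_1=\prec_2$.*

Thus, in the plane with $p=1$, order $n/\log^2n$ bits are necessary and sufficient to reach the rate of optimal matching.

### 3.2 Lower bound for all curves

The basic lower bound involves no geometry.

**Theorem 2.** *Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$, and let $m\ge1$. For every $m$-bit rule and every measurable $\Gamma\subset\mathcal X^2$,*
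$$\frac1n\,\mathbb E\,\#\{(a,b)\in M:(Z_a,Z_b)\in\Gamma\}\le202\bigl(\sqrt{nm}\;\mu^{\otimes2}(\Gamma)\bigr)^{2/3}.$$

So the plan cannot concentrate on a set of product measure much smaller than $(nm)^{-1/2}$. Taking a neighborhood of the diagonal gives the following.

**Corollary 2.1.** *Suppose that there are $s,\kappa>0$ and a Borel set $\Omega\subset\mathbb R^d$ with $\mu(\Omega)>0$ such that*
$$\mu(B(x,r))\le\kappa r^s\qquad(x\in\Omega,\ r>0).\tag{2}$$
*Then every $m$-bit rule, $m\ge1$, has $\mathbb E S_p\ge c_\mu(nm)^{-1/(2s)}$. Every non-singular $\mu$ satisfies (2) with $s=d$.*

Fitting bounding boxes costs only a bounded number of bits, so the bound also covers the unmodified HCP distance.

**Corollary 2.2.** *Let $\mu$ be non-singular with bounded support. Both $\mathrm{HCP}_p$ and $\overline{\mathrm{HCP}}_p$, evaluated at $(\mu_n,\nu_n)$ or at $(\mu,\mu_n)$, have expectation at least $c_\mu n^{-1/(2d)}$.*

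### 3.3 Numerical implementation of the rearranged curve

In a sequence of colored points, a *segment* is a set of consecutive terms. For a segment $I$, let $D(I)$ be its number of red points minus its number of blue points, and let
$$\omega(I)=\max\{|D(I')|:I'\subset I\text{ is a segment}\}.$$

Along a fixed curve, the running imbalance has order $\sqrt n$, so a point is typically matched about $\sqrt n$ positions away. Algorithm 1 reduces the imbalance to order $\sqrt{n/m}$ by postponing arcs that would increase it. The stack limits how many arcs are postponed for a long time.

> **Algorithm 1: Rearranged Hilbert order**
>
> **Input:** $Z$, $R$, $m$. Put $\ell=\max\{1,\lfloor m/5\rfloor\}$.
>
> 1. Sort the pooled points by $h$, breaking ties by index. Give the point of rank $i$ the key $(i-1)/(2n)$. Identify each half-open dyadic subinterval of $[0,1)$ with the segment of points whose keys it contains.
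> 2. Let $w\ge1$ be the least integer such that fewer than $\ell$ dyadic intervals have $\omega>w$. Bisect exactly those intervals. This divides $[0,1)$ into at most $\ell$ *pieces*, each with $\omega\le w$.
> 3. From left to right, merge pieces into *blocks*, closing a block as soon as $|D|\ge w$. Any remaining pieces form the last block.
> 4. Start with an empty stack and $\rho=0$. In round $i$, push the $i$-th block. Then, while the stack is nonempty and its top block $B$ satisfies $\rho D(B)\le0$, pop $B$, append it to the output, and add $D(B)$ to $\rho$.
>
> **Output:** the resulting order, used for both samples. Each block keeps its internal order.

**Computational cost.** The total, largest and smallest partial sums on the relevant dyadic intervals can be computed from the bottom up, and $w$ can be found by selection. After the Hilbert sort, the algorithm takes $O(n)$ operations.

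### 3.4 Statistical convergence of the rearranged curve

**Theorem 3.** *Let $1\le m\le n$, let $\mu$ be a probability measure on $[0,1]^d$, and let $K_j$ be the number of level-$j$ cells of positive mass.*

*(a) Algorithm 1 is an $m$-bit rule, and*
$$\mathbb E S_p^p\le C\sum_{j\ge1}2^{-jp}\min\Bigl\{1,\ \frac{K_j}{\sqrt{nm}}+\sqrt{\frac{K_j}{n}}\Bigr\}.\tag{3}$$

*(b) There is a list of at most $2^m$ orders on the cube, depending only on $d$ and $m$, with the following properties. Each is obtained by permuting at most $m$ arcs of the Hilbert curve. If $\mu$ has density at most $\kappa$, the best order in the list satisfies (3), with $C$ depending also on $\kappa$.*

The term $\sqrt{K_j/n}$ is the one in the classical dyadic bound for optimal transport. The other term is the cost of limited adaptivity. Combining (3) with Corollary 2.1 gives sharp rates for individual measures, including measures of lower intrinsic dimension.

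**Corollary 3.1.** *Let $s>2p$. Suppose that $\mu$ on $[0,1]^d$ satisfies (2) and that its support can be covered by $O(r^{-s})$ balls of radius $r$ for $0<r\le1$. Then, for $1\le m\le n$,*
$$\inf_{m\text{-bit rules}}\mathbb E S_p\asymp(nm)^{-1/(2s)},$$
*with constants depending on $\mu$. Algorithm 1 attains this rate without knowing $s$. If $d>2p$, this applies with $s=d$ to every non-singular $\mu$ on the cube.*

## 4 Consequences for Variants of the HCP Distance

### 4.1 Integral projections

The integral projection robust distance $\mathrm{IPRHCP}_{p,q}$ of [1] is the $L_p$ average of $\mathrm{HCP}_p$ over orthogonal projections to $\mathbb R^q$, $2\le q<d$. For $p\le q$, the rate proved there for its modified version is $n^{-1/(2q)}$. This exponent is also sharp.

**Proposition 1.** *If $\mu$ is non-singular with bounded support, then $\mathbb E\,\mathrm{IPRHCP}_{p,q}(\mu_n,\nu_n)\ge c_\mu n^{-1/(2q)}$. The same holds for the modified version.*

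### 4.2 Learned projections between different distributions

Now draw independent $n$-samples from two laws $\mu$ and $\nu$. Fix a class $\mathcal F$ of real functions on $\mathbb R^d$. Choose $f,g\in\mathcal F$ measurably from the data, sort the first sample by $f$ and the second by $g$, and break ties by index. Let $S_2$ be the cost of matching equal ranks.

The *comparison dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,x'):f(x)<f(x')\}$, $f\in\mathcal F$. For a fixed ReLU architecture with $P$ parameters and $k$ layers it is $O(Pk\log P)$, by [18] applied to two copies of the network.

**Theorem 4.** *Let $\mu$ and $\nu$ have bounded densities on $[0,1]^d$. Assume that $\nu=(\nabla\varphi)_\#\mu$, where $\varphi$ is convex on $\mathbb R^d$ with Lipschitz gradient. The constants below depend on $\mu$, $\nu$ and $\varphi$.*

*(a) If $\mathcal F$ has comparison dimension at most $V$, where $V\ge1$, then every way of choosing $f$ and $g$ satisfies*
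$$\mathbb E S_2^2-W_2^2(\mu,\nu)\ge c\,(nV\log n)^{-1/d}.$$

*(b) If $d\ge5$ and $2\le V\le n$, then some such class, depending on $\mu$ and $\nu$, achieves $\mathbb E S_2^2-W_2^2(\mu,\nu)\le C(nV)^{-1/d}$.*

For comparison, the optimal matching estimates $W_2^2(\mu,\nu)$ with expected error $O(n^{-2/d})$ when $d\ge5$ [19].

**All proofs are in the Appendix.**

## 5 Conclusion

For two samples of a non-singular distribution on the cube and $d>2p$, the rate of the HCP distance cannot be improved by changing the curve alone. Using $m\le n$ bits of information about the labels improves it by a factor of order $m^{1/(2d)}$, and rearranging arcs of the Hilbert curve achieves this gain.

**Limitations and future work.** When $d=2p\ge3$ and $m>n/\log^4n$, our bounds determine $\mathcal E_p(n,m)$ only up to a factor $(\log n)^{1/p}$. The two parts of Theorem 4 differ by $(\log n)^{1/d}$. Algorithm 1 gives a transport plan, but we do not claim that its cost is a metric. We treat only equal sample sizes and report no experiments.

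## Appendix: Proofs of the Theorems and Corollaries

### A.1 Preliminaries

We use the elementary bounds
$$2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2},\qquad4^{-n}\binom{2n}n\ge\frac1{2\sqrt n}.\tag{4}$$

**Lemma 1.** *Fix two orders on $[2n]$ and a nonempty set $G$ of ordered pairs of distinct indices. If $R$ is a uniform $n$-subset, then for every integer $k\ge1$,*
$$\mathbb P\bigl(|M\cap G|\ge44(k|G|^2)^{1/3}\bigr)\le2e^{-k}.$$

**Proof of Lemma 1.** We may assume $k\le|G|$, since otherwise the event is empty. Let $G^+=\{(a,b)\in G:b\prec_2a\}$. Reversing both orders preserves $M$ and exchanges $G^+$ with $G\setminus G^+$. It therefore suffices to prove
$$\mathbb P\bigl(|M\cap G^+|\ge22(k|G|^2)^{1/3}\bigr)\le e^{-k}.\tag{5}$$

For $g=(a,b)$, put $A_g=\{z:z\preceq_1a\}$, $B_g=\{z:z\preceq_2b\}$ and $U_g=A_g\cup B_g$. If $g\in M$, the number of red points in $A_g$ equals the number of blue points in $B_g$. That is,
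$$|R\cap A_g|+|R\cap B_g|=|B_g|.\tag{6}$$
This is a linear equation in the color indicators. Its coefficients are positive on $U_g$ and zero elsewhere.

Fix an integer $L\ge1$. Call a $k$-element subset of $G$ a *chain* if it can be numbered $g_1,\dots,g_k$ so that
$$\emptyset\subset U_{g_1}\subset\dots\subset U_{g_k}\subset[2n]$$
and the successive differences have sizes $L_1,\dots,L_{k+1}\ge L$. This property does not depend on $R$.

*A given chain is unlikely to lie in $M$.* First color the indices by independent fair coins, revealing the successive differences in turn. Given the earlier colors, the red subsets of the $j$-th difference that satisfy (6) for $g_j$ form an antichain. By Sperner's theorem and (4), that equation has conditional probability at most $L_j^{-1/2}$. The same argument applies to the equation $|R|=n$ and the last difference.

Some $L_j$ is at least $2n/(k+1)$. After conditioning on $|R|=n$, the probability that the chain lies in $M$ is thus at most
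$$2\sqrt n\prod_{j=1}^{k+1}L_j^{-1/2}\le\sqrt{2(k+1)}\,L^{-k/2}\le2^kL^{-k/2}.$$

*A large intersection contains many chains.* Write $M=\{(a_i,b_i)\}_{i=1}^n$ in order of rank. The sets $U_{(a_i,b_i)}$ increase with $i$. If $(a_i,b_i)\in G^+$, then $a_i$ first enters them at step $i$. Indeed, for $t<i$ we have $a_t\prec_1a_i$ and $b_t\prec_2b_i\prec_2a_i$.

Suppose that $|M\cap G^+|\ge(2k+1)L$. Divide the first $(2k+1)L$ of these pairs into consecutive groups of size $L$, and choose one pair from each even-numbered group. The red endpoints in the odd-numbered groups supply $L$ elements for each of the $k+1$ differences. So each choice is a chain, and $M$ contains at least $L^k$ chains.

Markov's inequality now gives
$$\mathbb P\bigl(|M\cap G^+|\ge(2k+1)L\bigr)\le\binom{|G|}k2^kL^{-3k/2}\le\Bigl(\frac{2e|G|}{kL^{3/2}}\Bigr)^k.$$
Take $L=\lceil(2e^2|G|/k)^{2/3}\rceil\le7.1(|G|/k)^{2/3}$. The right side is at most $e^{-k}$, and $(2k+1)L\le22(k|G|^2)^{1/3}$. This proves (5). ∎

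**Lemma 2.** *Let a sequence with equally many red and blue points be divided into consecutive pieces with $\omega\le w$, where $w\ge1$. Steps 3 and 4 of Algorithm 1 output every block. In the rank matching of the output, for every segment $I$ of the original sequence, at most $88w+16\,\omega(I)$ pairs have exactly one endpoint in $I$.*

**Proof of Lemma 2.** Ignore the last block if it is empty. Every initial part of a block has $|D|<2w$. Every block except possibly the last has $|D|\ge w$.

At the end of each round, all stacked blocks satisfy $\rho D>0$. To see this inductively, note that if the new block stays, then it satisfies the inequality and $\rho$ is unchanged. If it is popped, the remaining blocks have a common sign, so the stopping condition for the top block applies to all of them.

After the last round, $\rho$ and the imbalances on the stack sum to zero. The stack is therefore empty. In particular, the blocks on the stack at the end of any round have a common sign and $|D|\ge w$.

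A block is output only when $\rho D\le0$, so $|\rho|<2w$ at all times. Hence every initial segment of the output has $|D|<4w$. The number of matched pairs crossing a cut in the output equals the absolute imbalance before that cut, so it is less than $4w$.

It remains to count the runs of consecutive points that $I$ forms in the output. At most two blocks meet $I$ without being contained in it, and each contributes at most one run. Let $B_u,\dots,B_v$ be the blocks contained in $I$; if there are none, we are done. Call a block *old* if its index is below $u$ and it is popped in one of the rounds $u,\dots,v$. Call a block *late* if it is among $B_u,\dots,B_v$ and is on the stack after round $v$. The output of rounds $u,\dots,v$ consists of the old blocks and those of $B_u,\dots,B_v$ that are not late. Thus
$$\#\text{runs}\le3+\#\text{old}+\#\text{late}.$$

Let $\rho_i$ be the value of $\rho$ after round $i$, and let $\Sigma_i$ be the total imbalance then on the stack, with $\rho_0=\Sigma_0=0$. Since $\Sigma_i=D(B_1\cup\dots\cup B_i)-\rho_i$,
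$$|\Sigma_i-\Sigma_{i'}|\le\omega(I)+4w\qquad(u-1\le i,i'\le v).$$

Let $t$ be the last round in which an old block is popped, or $t=u-1$ if there is none. After round $t$, the stack consists of the blocks present after round $u-1$ that are not old. These remain there through round $v$. Consequently, $\Sigma_{u-1}-\Sigma_t$ is the total imbalance of the old blocks, and $\Sigma_v-\Sigma_t$ is that of the late blocks.

Each of these sums has terms of one sign and of size at least $w$, so each has at most $\omega(I)/w+4$ terms. There are therefore at most $11+2\omega(I)/w$ runs. A pair with exactly one endpoint in $I$ crosses one of the two ends of a run. Multiplying by $8w$ completes the proof. ∎

**Lemma 3.** *Under a uniform balanced coloring of $2n$ points, a fixed segment with $t$ terms satisfies $\mathbb E\omega^4\le Ct^2$. In particular, $\mathbb E\omega\le C\sqrt t$ and $\mathbb E[\omega^4\mathbf 1_{\{\omega\ge2\}}]\le Ct(t-1)$.*

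**Proof of Lemma 3.** By (4), a given color pattern on $n$ specified points has probability at most $\binom n{\lfloor n/2\rfloor}/\binom{2n}n\le2\cdot2^{-n}$. For $t\le n$, we may therefore use independent fair signs at the cost of a factor two. Since $\omega$ is at most twice the largest absolute partial sum, Doob's $L^4$ inequality gives the first bound. A longer segment is a union of two such segments, and $\omega$ is subadditive. The last bound follows because $\omega\le t$. ∎

### A.2 Proofs of the lower bounds

**Proof of Theorem 2.** Put $G=\{(a,b):a\ne b,\ (Z_a,Z_b)\in\Gamma\}$ and
$$\xi=\frac{|M\cap G|^3}{44^3|G|^2},$$
with $\xi=0$ if $G$ is empty. Let $P$ be the law of $(Z,\sigma,R)$. Let $Q$ be the law obtained by replacing $R$ with a copy independent of $(Z,\sigma)$. Since $R$ is independent of $Z$, the relative entropy $\mathrm{KL}(P\|Q)$, in nats, is at most $m\log2$.

Under $Q$, Lemma 1 applies conditionally on $(Z,\sigma)$ and gives $Q(\xi\ge k)\le2e^{-k}$. Hence
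$$\mathbb E_Qe^{\xi/2}\le e^{1/2}+\sum_{k\ge1}2e^{-k}e^{(k+1)/2}<e^2.$$
The Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$, applied to $F=\xi/2$, yields $\mathbb E_P\xi\le2m\log2+4\le6m$. By Hölder's inequality,
$$\mathbb E|M\cap G|\le44(\mathbb E\xi)^{1/3}(\mathbb E|G|)^{2/3}\le44(6m)^{1/3}\bigl(4n^2\mu^{\otimes2}(\Gamma)\bigr)^{2/3}.$$
Divide by $n$ and use $44\cdot96^{1/3}<202$. ∎

**Proof of Corollary 2.1.** Take $\Gamma=\{(x,y):x\in\Omega,\ \|x-y\|<r\}$, so that $\mu^{\otimes2}(\Gamma)\le\kappa r^s$. Choose $r=c_\mu(nm)^{-1/(2s)}$ so that the bound in Theorem 2 is at most $\mu(\Omega)/2$. The expected fraction of red points in $\Omega$ is $\mu(\Omega)$. Thus $\mathbb E S_p\ge\mathbb E S_1\ge r\mu(\Omega)/2$.

By the Hardy–Littlewood maximal inequality, $\sup_{r>0}r^{-d}\mu(B(x,r))$ is finite for Lebesgue-almost every $x$. If $\mu$ is non-singular, this function is bounded on a set of positive $\mu$-measure. This gives (2) with $s=d$. ∎

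**Proof of Corollary 2.2.** The modified distance uses a fixed order, so Corollary 2.1 applies with $m=1$.

For the unmodified distance, sort the pooled points by each coordinate, in both directions. Record the position of the first red point and the first blue point in each list. Given $Z$, these $4d$ numbers determine both bounding boxes, and hence both orders. Each number exceeds $t$ with probability at most $2^{-t}$, so its unary code has expected length at most two. The rule therefore uses at most $8d$ bits, and Corollary 2.1 applies again.

Both distances are $L_p$ distances between quantile maps [1]. The triangle inequality shows that the two-sample expectation is at most twice the one-sample expectation. ∎

**Proof of Proposition 1.** Every orthogonal projection of $\mu$ to $\mathbb R^q$ is non-singular. For each projection $\mathbf E$, let $c(\mathbf E)$ be the infimum over $n$ of $n^{1/(2q)}$ times the expected HCP distance between the projected samples. This function is measurable, and it is positive by Corollary 2.2. An $L_p$ average dominates the $L_1$ average, so we may take $c_\mu$ to be the mean of $c(\mathbf E)$. The modified case is identical. ∎

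### A.3 Proofs for the rearranged curve

**Proof of Theorem 3.** For (b), run Algorithm 1 with the keys $h(Z_a)$ in place of the normalized ranks. These keys are almost surely distinct and less than one. We analyze both versions together.

*Information.* A bisection tree with $t\le\ell$ leaves has a self-delimiting code of $2t-1$ bits. Another $t$ bits mark the ends of blocks, and at most $2t$ bits record the pushes and pops. So there are at most $2^{5\ell}$ possible rearrangements of $[0,1)$, and only one if $\ell=1$. In either case there are at most $2^m$. In (a), the rearrangement and $Z$ determine the order. In (b), composing the rearrangements with $h$ gives the required list.

*The size of $w$.* Let $t(I)$ be the number of keys in a dyadic interval $I$ of length $|I|$. In (a), $t(I)(t(I)-1)\le8n^2|I|^2$. In (b), the expectation of this quantity is at most $(2n\kappa|I|)^2$. Apply Lemma 3 conditionally on $Z$ and sum over levels. For every $\delta>0$,
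$$\mathbb E\sum_{|I|\le\delta}\omega(I)^4\mathbf 1_{\{\omega(I)\ge2\}}\le Cn^2\delta.\tag{7}$$
Fewer than $2/\delta$ dyadic intervals are longer than $\delta$.

If $w\ge2$, minimality gives at least $\ell$ intervals with $\omega\ge w$. At least $\ell/2$ of them have length at most $4/\ell$. So (7) gives $\mathbb Ew^4\le1+Cn^2/\ell^2$. Since $\ell\ge m/10$ and $m\le n$,
$$\mathbb Ew\le C\sqrt{n/m}.\tag{8}$$

*Cost.* Let $N_j\le n$ count the matched pairs whose endpoints lie in different level-$j$ cells. The points in each cell form a segment, and almost surely at most $K_j$ cells are occupied. Lemmas 2 and 3, (8), and the Cauchy–Schwarz inequality give
$$\mathbb EN_j\le C\bigl(K_j\sqrt{n/m}+\sqrt{nK_j}\bigr).$$
A pair first separated at level $j$ has length at most $\sqrt d\,2^{1-j}$, and a pair that is never separated has length zero. Hence
$$nS_p^p\le C\sum_{j\ge1}2^{-jp}N_j,\tag{9}$$
which proves (3). ∎

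**Proof of Corollary 3.1.** Whenever $K_j=O(2^{js})$ with $s>p$, summing the geometric series in (3) gives
$$\mathbb E S_p^p\le C(nm)^{-p/(2s)}+C\begin{cases}n^{-p/s},&s>2p,\\ n^{-1/2}\log n,&s=2p,\\ n^{-1/2},&s<2p,\end{cases}\tag{10}$$
where $C$ also depends on $s$ and on $\sup_j2^{-js}K_j$. The covering assumption gives this bound on $K_j$. Since $m\le n$, the first term of (10) dominates when $s>2p$. Jensen's inequality and Corollary 2.1 finish the proof. ∎

**Proof of Theorem 1(a).** The uniform measure gives the lower bound $c(nm)^{-1/(2d)}$ by Corollary 2.1. Next, let $\mu$ consist of two equal atoms at distance one. Then $nS_p^p$ is at least the absolute difference of two independent $\mathrm{Bin}(n,1/2)$ variables. That difference exceeds $c\sqrt n$ with probability bounded below, so $\mathbb ES_p\ge cn^{-1/(2p)}$.

For $p<d$, the upper bound follows from (10) with $s=d$ and $K_j\le2^{jd}$. In the case $d=2p$, the condition on $m$ gives $n^{-1/2}\log n\le(nm)^{-1/4}$.

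For $p\ge d$, use the ordinary Hilbert order and the argument of [1]. Hölder continuity gives $\|x-y\|^p\le C|h(x)-h(y)|$. Thus $S_p^p\le C\int_0^1|F_n-G_n|$, where $F_n$ and $G_n$ are the empirical distribution functions of $h$ on the two samples. The expectation is at most $Cn^{-1/2}$. ∎

**Proof of Theorem 1(b).** The lower bound follows from Corollary 2.1 and [6], both applied to the uniform measure. For the upper bound, part (a) lets us assume that $m>n/\log^4n$. We may also assume that $n$ is large. The idea is to pair long arcs optimally and use the stack only within each pair.

*The rule.* Run Steps 1 and 2 with $\ell=\lfloor m/10\rfloor$; the bound (8) still holds. Put $T=\lceil\log^3n\rceil$. Scan the sorted sequence and close an *arc* whenever its imbalance reaches $\pm T$. Let $J$ be the number of these *full* arcs. The remaining arc, if any, has imbalance divisible by $T$ and of size less than $T$, hence zero. So there are equally many positive and negative full arcs. Every arc has $\omega\le2T$.

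Let $z_A$ be the first point of arc $A$. Pair the positive and negative arcs so as to minimize $\Lambda=\sum\|z_A-z_{A'}\|$. Each concatenated pair forms a balanced group, as does the remaining arc. Apply Steps 3 and 4 to each group with threshold $\min\{w,2T\}$. The pieces are the nonempty intersections of its arcs with the pieces from Step 2. Concatenate the outputs. Since the groups are balanced, all matched pairs lie within groups.

*Information.* Bisecting all dyadic intervals with $\omega\ge T$ leaves intervals with $\omega<T$, so it cuts every full arc. Hence $J$ is at most the number of dyadic intervals with $\omega\ge T$. Taking $\delta=T^2/n$ in (7),
$$\mathbb EJ\le2/\delta+Cn^2\delta/T^4\le Cn/T^2.$$
Given $Z$, the arcs and their pairing can be encoded in $O((J+1)\log n)$ bits. The tree of Step 2 takes at most $2\ell$ bits, and each of the at most $\ell+J$ pieces takes three more. This prefix code has expected length at most $m/2+Cn/\log^5n\le m$. So we have an $m$-bit rule.

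*Two estimates.* Let $\mathcal P_j$ consist of the nonempty segments $A\cap Q$, where $Q$ is a level-$j$ cell and $A$ is an arc not contained in $Q$. Each cell contributes at most two segments. Put $\Theta_j=\sum_{I\in\mathcal P_j}\omega(I)$. Each term is bounded by the number of points in $I$, by $2T$, and by $\omega(Q)$. Lemma 3 therefore gives $\mathbb E\Theta_j\le C\min\{n,T4^j,2^j\sqrt n\}$, and
$$\sum_{j\ge1}2^{-j}\,\mathbb E\Theta_j\le C\sqrt n\log T.\tag{11}$$

Let $J_j\le\min\{J,4^j\}$ be the number of full arcs not contained in a level-$j$ cell. Then
$$T\sum_{j\ge1}2^{-j}\,\mathbb EJ_j\le CT\,\mathbb E\sqrt J\le C\sqrt n.\tag{12}$$
As in (9), the diameters of the full arcs sum to at most $C\sum_j2^{-j}J_j$.

*Pairs within an arc.* If such a pair is separated at level $j$, it has exactly one endpoint in some member of $\mathcal P_j$. By Lemma 2, there are at most $\min\{n,C(w4^j+\Theta_j)\}$ of these pairs. By (8) and (11), the pairs within arcs have expected total length at most
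$$C\sqrt{n\,\mathbb Ew}+C\sqrt n\log T\le Cn(nm)^{-1/4}+C\sqrt n\log T.$$

*Pairs between arcs.* Lemma 2, applied with $I=A$, shows that at most $208T$ pairs join an arc $A$ to its partner $A'$. Each has length at most $\|z_A-z_{A'}\|+\operatorname{diam}A+\operatorname{diam}A'$. By (12), their expected total length is at most $CT\,\mathbb E\Lambda+C\sqrt n$.

Let $\varepsilon_a=1$ for red indices and $\varepsilon_a=-1$ for blue ones. Kantorovich duality gives a $1$-Lipschitz function $f$ on the square with
$$T\Lambda=\sum_AD(A)f(z_A)=\sum_a\varepsilon_af(Z_a)-\sum_A\sum_{a\in A}\varepsilon_a\bigl(f(Z_a)-f(z_A)\bigr).$$
The first sum on the right is at most $nW_1(\mu_n,\nu_n)$.

For the double sum, choose a point $x_Q$ in each cell and put $f_Q=f(x_Q)-f(x_{Q'})$, where $Q'$ is the parent of $Q$. At level $j$, $|f_Q|\le C2^{-j}$. By telescoping, the double sum equals
$$\sum_{j\ge1}\ \sum_{Q\text{ of level }j}\ \sum_Af_Q\bigl(D(A\cap Q)-D(A)\mathbf 1_{\{z_A\in Q\}}\bigr).$$
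The bracket vanishes if $A$ is contained in $Q$ or disjoint from it. The expression is therefore at most $C\sum_j2^{-j}(\Theta_j+TJ_j)$ in absolute value. Using (11) and (12) once more, we obtain
$$\mathbb ES_1\le C\Bigl(\mathbb EW_1(\mu_n,\nu_n)+(nm)^{-1/4}+\frac{\log T}{\sqrt n}\Bigr).$$
The result follows from (1) and $\log T=O(\sqrt{\log n})$. ∎

### A.4 Proof for learned projections

**Proof of Theorem 4.** Let $\beta$ be the Lipschitz constant of $\nabla\varphi$, let $\varphi^*$ be the convex conjugate, and put $\Delta(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y$. The bound $\varphi(x+v)\le\varphi(x)+\nabla\varphi(x)\cdot v+\beta\|v\|^2/2$ gives
$$\Delta(x,y)\ge\frac{\|y-\nabla\varphi(x)\|^2}{2\beta},\qquad\Delta(x,\nabla\varphi(x'))\le\frac\beta2\|x-x'\|^2.\tag{13}$$
Moreover,
$$\|x-y\|^2=\bigl(\|x\|^2-2\varphi(x)\bigr)+\bigl(\|y\|^2-2\varphi^*(y)\bigr)+2\Delta(x,y).$$
The two brackets are bounded on the respective supports. Their integrals sum to $W_2^2(\mu,\nu)$, because $\Delta$ is nonnegative and vanishes on the graph of $\nabla\varphi$. Thus, for any matching of the samples,
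$$\mathbb ES_2^2-W_2^2(\mu,\nu)=\frac2n\,\mathbb E\sum_{(x,y)\text{ matched}}\Delta(x,y).\tag{14}$$

(a) Draw $Z_a=(x_a,y_a)$ i.i.d. from $\mu\otimes\nu$. Realize the two samples as $(x_a)_{a\in R}$ and $(y_b)_{b\notin R}$, listed by increasing index. Order $[2n]$ by $f(x_a)$ and by $g(y_a)$, breaking ties by index. Given $Z$, the Sauer–Shelah lemma allows at most $(4n^2+1)^V$ possibilities for each order. So this is an $m$-bit rule with $m=2V\log_2(4n^2+1)$.

Apply Theorem 2 to
$$\Gamma=\{((x,y'),(x',y)):\|y-\nabla\varphi(x)\|<r\}.$$
Its product measure is at most $Cr^d$, since $\nu$ has bounded density. For $r=c(nm)^{-1/(2d)}$, the expected fraction of matched pairs outside $\Gamma$ is at least one half. By (13) and (14), the bias is at least $r^2/(2\beta)$.

(b) Since $\nu$ has a density, $\varphi^*$ is differentiable $\nu$-almost everywhere. The map $\nabla\varphi^*$ pushes $\nu$ to $\mu$, and $\nabla\varphi\circ\nabla\varphi^*$ is the identity $\nu$-almost everywhere.

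Take the list of Theorem 3(b) with $m=V-1$. Each order in it is induced by a function $f$, namely $h$ followed by a rearrangement of $[0,1)$. Let $\mathcal F$ consist of these functions and their compositions with $\nabla\varphi^*$, set to zero where undefined. It has at most $2^V$ members, so its comparison dimension is at most $V$.

Choose the best $f$ for matching the first sample with the image of the second under $\nabla\varphi^*$, and put $g=f\circ\nabla\varphi^*$. By (13) and (14), the bias is at most $\beta$ times the expected squared cost of this matching between two samples of $\mu$. By Theorem 3(b), the bound (10) applies with $p=2$ and $s=d\ge5$. It gives $C(nV)^{-1/d}$. ∎
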